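# Graph Pattern Counting under Local Differential Privacy with Short Messages: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recent works count patterns in an $N$-node graph of maximum degree $d$ under local differential privacy (LDP). For a pattern with $k+1$ vertices, Hu, Wang, and Dong obtain error $\tilde O(\sqrt N d^k)$ with a few numbers per node, provided that the pattern is acyclic. Chen and Peng obtain the optimal error $\tilde\Theta(\sqrt N d^{k-1})$ for every connected pattern, using much longer messages.

We show that the optimal error is attainable with polylogarithmically many bits per node **if and only if the pattern is acyclic**. For directed graphs, where each node knows only its outgoing edges, we prove a trichotomy. If some pattern vertex reaches all the others, the best error with short messages is $\tilde\Theta(\sqrt N d^{k-1})$ for acyclic patterns and $\tilde\Theta(\sqrt N d^{k})$ for cyclic ones. Otherwise the error is $\Omega(N)$ already at logarithmic degree, whatever the communication. The same reachability condition determines which self-join-free join queries admit error $\sqrt N\,\mathrm{poly}(d)$. All lower bounds allow unlimited interaction.

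## 1 Introduction

In many networks, each participant knows its own connections and nobody is trusted with the whole graph. Edge-LDP lets an analyzer estimate pattern counts in this setting while hiding the presence of any single edge. A useful mechanism must be both accurate and cheap for the participants.

Hu, Wang, and Dong [13] gave a cheap mechanism for every acyclic pattern, in which each node releases a constant number of noisy values. They motivated acyclicity by its role in join processing [23] and left cyclic patterns open. Chen and Peng [7] then determined the optimal error for every pattern. For connected patterns, their rate depends only on the number of vertices, which suggests that acyclicity is irrelevant to privacy. However, their nodes release sketches with on the order of $d\log N$ coordinates.

Both works assume that an edge is known to both endpoints. This fails for data such as address books, where only the owner of a list knows its entries.

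We call the total number of bits that a node releases the *width* of a protocol. Understanding protocols of small width raises two challenges.

**Challenge 1. Excluding repeated nodes at no extra cost.** Random marking [13] keeps the nodes of a pattern instance distinct. Its sampling error is, in the worst case, a factor $d$ larger than the privacy noise.

**Challenge 2. Proving lower bounds when inputs overlap.** Any two edges of a triangle are visible to a common node. The usual reductions, which divide the input between two players, therefore do not apply.

This leads to our central question:

*Which patterns can be counted accurately under edge-LDP with short messages, and is acyclicity the real boundary?*

Table 1 gives our answer. A pattern is *rooted* if one of its vertices reaches all the others. Cycles are understood without regard to edge directions.

| Input | Pattern | Our results, polylogarithmic width | Earlier results |
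|---|---|---|---|
| Undirected | Acyclic | $\tilde\Theta(\sqrt N d^{k-1})$ | $\tilde O(\sqrt N d^{k})$ with short messages [13]; $\tilde\Theta(\sqrt N d^{k-1})$ at unrestricted width [7] |
| Undirected | Cyclic | $\tilde\Omega(\sqrt N d^{k-3/4})$ and $\tilde O(\sqrt N d^{k})$ | $\tilde\Theta(\sqrt N d^{k-1})$ at unrestricted width [7] |
| Directed | Rooted, acyclic | $\tilde\Theta(\sqrt N d^{k-1})$ | – |
| Directed | Rooted, cyclic | $\tilde\Theta(\sqrt N d^{k})$ | – |
| Directed | Not rooted | $\Omega(N)$, at any width | – |

*Table 1. Additive error for a fixed connected pattern with $k+1$ vertices, at fixed $\varepsilon$, for $(k+1)\log_2N\le d\le N$.*

Our contributions are as follows.

1. We count every rooted pattern with **one bit per node** and error $\tilde O(\sqrt Nd^k)$. This extends the error bound of [13] to cyclic patterns.
2. We count every rooted acyclic pattern with the **optimal error**, $O(\log N)$ bits per node, and $O(d)$ time per node. To address Challenge 1, we allow repetitions and then subtract the degenerate instances, which are smaller and possibly cyclic patterns.
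3. We prove that **every cycle forces a polynomial loss** at small width, and the loss is exactly a factor $\tilde\Theta(d)$ for rooted directed patterns. To address Challenge 2, we show that a short transcript leaves the triangle count anti-concentrated.
4. We prove that **rootedness is necessary and sufficient** for error $\tilde O(\sqrt N\,\mathrm{poly}(d))$, for directed patterns and for self-join-free joins.

The exact exponent for undirected cyclic patterns remains open. The equivalence between acyclicity and optimal error does not depend on it.

## 2 Related Work

Early work under edge-LDP studied stars and triangles [14, 11]. Betzer et al. [5] studied walks, and Suppakitpaisarn et al. [22] handled arbitrary patterns by randomized response. Under local node privacy, Raskhodnikova et al. [19] obtained error $O(N^{k+1/2})$ with one bit per node, which corresponds to the case $d=N$ of our Theorem 4.2. We know of no earlier classification of patterns by width or by edge ownership.

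Our upper bounds combine known ingredients. The subtree recursion and random marking come from [13], which builds on [23, 1]. Monochromatic sampling is due to Pagh and Tsourakakis [17], and random signs enforce vertex identities in the sketches of Kane et al. [15]. The correction step of Chen and Peng [7] already combines a spanning tree, hashing into $d$ buckets, and random signs. Section 4 is a stand-alone version of that combination, using the one-bit randomizer of Duchi et al. [10]. The quotient identity in Section 5 and the inclusion–exclusion in Section 6.1 are standard in subgraph counting (see [8]).

For lower bounds, Drucker, Kuhn, and Oshman [9] related subgraph *detection* by broadcast to two-party communication for longer cycles and to three-party communication for triangles. We treat additive approximation, using Gap-Hamming [6] and the Cauchy–Schwarz argument of Babai, Nisan, and Szegedy [3]. Fourier analysis conditioned on a transcript appears in McGregor et al. [16]. Source components govern testing in sparse directed graphs [12]. Our bound for unrooted patterns uses Paninski's perturbation [18], as does work on locally private uniformity testing [2].

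## 3 Preliminaries

### 3.1 Notations

The input $G$ has node set $[N]$, $M$ edges, and no loops or repeated edges. In the *undirected setting*, node $v$ holds its neighbor list $\mathcal N(v)$. In the *directed setting*, $\mathcal N(v)$ lists its out-neighbors, and opposite edges are allowed. We write $d(G)$ for the maximum degree, taken over both in-degrees and out-degrees in the directed setting.

The pattern, the privacy budget $\varepsilon$, and the failure probability $\beta$ are constants, and $N$ is sufficiently large. A tilde hides powers of $\log N$.

### 3.2 Graph Pattern Counting

A pattern $H$ is a graph of the same kind as $G$, with $h=k+1\ge2$ *vertices*, that is connected when directions are ignored. It is *acyclic* if it has exactly $k$ edges, and *cyclic* otherwise. Two opposite edges form a cycle of length two. Every undirected pattern is rooted.

An *embedding* is an injective homomorphism. The query $Q_H(G)$ counts the embeddings of $H$ in $G$. Dividing by the number $|\mathrm{Aut}(H)|$ of automorphisms gives the number of copies.

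Suppose that $d(G)\le d$. A connected graph with $f$ vertices then has at most $d^{f-1}$ homomorphisms to $G$ once the image of one vertex is fixed, and at most $Nd^{f-1}$ in total.

### 3.3 Local Differential Privacy

Nodes write bits on a public board. The public coins and the board determine who writes next, and the bit may also depend on the writer's list and private coins. The *transcript* $\pi$ consists of the public coins and the final board, and it determines the analyzer's output. There is no limit on rounds. Since each node uses only its own list,

$$\Pr[\pi\mid G]=\prod_v f_v(\pi,\mathcal N(v))\tag{1}$$

for some nonnegative functions $f_v$. A protocol:

- is *$\varepsilon$-edge-LDP* if $\Pr[\pi\mid G]\le e^\varepsilon\Pr[\pi\mid G']$ for all $\pi$ and all $G,G'$ that differ in one edge;
- has *width $b$* if no node ever writes more than $b$ bits in total;
- is *$(d,\alpha)$-accurate* if, on every $G$ with $d(G)\le d$, its error is at most $\alpha$ with probability at least $2/3$.

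The bound $d\le N$ is public. It is needed only for accuracy, as privacy must hold on all graphs.

### 3.4 Useful Bounds

**Lemma 3.1 (Gap-Hamming [6]).** *There is $c_0>0$ such that the following holds for large $n$. If Alice holds $x\in\{\pm1\}^n$ and Bob holds $y\in\{\pm1\}^n$, any public-coin protocol that estimates $\langle x,y\rangle$ within $\sqrt n$, with probability at least $2/3$ on every input, uses at least $c_0n$ bits.*

**Lemma 3.2 (Kolmogorov–Rogozin [20]).** *Consider independent real random variables, of which $n$ put mass at most $1-p$ on every interval of length $\lambda$. For $\lambda'\ge\lambda$, their sum puts mass at most $C_0\lambda'/(\lambda\sqrt{pn})$ on every interval of length $\lambda'$, where $C_0$ is an absolute constant.*

**Lemma 3.3 (Hanson–Wright for projections [21]).** *Let $u$ have independent entries in $[-1,1]$ with mean $0$ and variance $1/2$. If $P$ is a fixed orthogonal projection of rank $t$, then $\Pr[\|Pu\|^2<t/4]\le2e^{-ct}$ for an absolute constant $c>0$.*

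## 4 LDP Counting of Rooted Patterns

We describe both mechanisms for directed inputs. In the undirected setting, we replace each edge of $G$ by two opposite edges and orient $H$ so that it is rooted. This preserves $Q_H(G)$.

Fix a spanning tree $T$ of $H$, directed away from a root $\rho$. The public coins give each node $v$ the following independent uniform values:

- a color $c_v\in[d]$;
- a mark $r_v\in V(H)$;
- a sign $s_e(v)\in\{\pm1\}$ for each pattern edge $e\notin T$.

Keeping only monochromatic edges reduces the degree to $O(\log N)$. The marks keep nodes distinct, and the signs check the edges outside $T$ in expectation.

Let $\mathcal N_a(v)=\{w\in\mathcal N(v):c_w=c_v,\ r_w=a\}$. Define

$$L=\lceil3\log_2N\rceil,\qquad \kappa=\frac{e^{\varepsilon/2}+1}{e^{\varepsilon/2}-1},\qquad B_a=\kappa L^{\deg^+_H(a)}\prod_{(a,a')\in T}B_{a'},$$

where $\deg_H^+$ denotes out-degree in $H$. There is one round for each pattern vertex, with children preceding parents.

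**Algorithm 1: Local randomizer of $\mathcal M_H$ at node $v$, in the round of $a=r_v$.**

1. If more than $L$ members of $\mathcal N(v)$ have color $c_v$, set $\mathcal Y_v=0$. Otherwise set
$$\mathcal Y_v=\prod_{(a,a')\in T}\Big(\sum_{w\in\mathcal N_{a'}(v)}\mathcal X_w\Big)\prod_{e=(a,a')\notin T}\Big(\sum_{w\in\mathcal N_{a'}(v)}s_e(w)\Big)\prod_{e=(a',a)\notin T}s_e(v).$$
2. Write one bit, encoding $\mathcal X_v=B_a$ with probability $(1+\mathcal Y_v/B_a)/2$ and $\mathcal X_v=-B_a$ otherwise.

The analyzer outputs $\mathcal M_H(G)=h^hd^k\sum_{v:r_v=\rho}\mathcal X_v$. We obtain the following guarantees. All proofs appear in Appendix A.

**Theorem 4.1.** *$\mathcal M_H$ is $\varepsilon$-edge-LDP. Moreover, replacing one node's entire list changes the probability of any transcript by a factor of at most $e^{\varepsilon/2}$.*

**Theorem 4.2.** *If $H$ is rooted and $d(G)\le d$, then with probability at least $1-\beta$,*
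$$|\mathcal M_H(G)-Q_H(G)|=\tilde O(\sqrt Nd^k).$$

*Communication and computation analysis.* The width is one. Each node takes $O(d)$ time, and the analyzer takes $O(N)$ time. Public coins can be avoided if each node announces its own color, mark, and signs, which raises the width to $O(\log N)$.

## 5 LDP Counting of Acyclic Patterns

Let $T$ be a rooted acyclic pattern with root $\rho$. Grouping its homomorphisms by which vertices they identify gives

$$Q_T(G)=\hom(T,G)-\sum_{P}Q_{T/P}(G).\tag{2}$$

Here $P$ ranges over partitions of $V(T)$ into at most $k$ parts with no edge inside a part. The pattern $T/P$ is obtained by merging each part and deleting duplicate edges.

Each $T/P$ is rooted and has at most $k$ vertices. Thus Section 4 estimates it within $\tilde O(\sqrt Nd^{k-1})$, even when it is cyclic. We estimate the leading term by the recursion of [13] with the marking removed, so that term has no sampling error.

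Split $\varepsilon$ equally among the terms of (2), and let $\varepsilon_0$ be one share. Let $t_a$ be the number of edges in the subtree at $a$, and put

$$\gamma=\lceil6k\ln N/\varepsilon_0\rceil,\qquad\bar d=d+\gamma,\qquad\sigma_a=2k\bar d^{\,t_a}/\varepsilon_0.$$

For each leaf $a$, set $\mathcal X_a(v)=1$ at all nodes. The other vertices are processed from the bottom up.

**Algorithm 2: Local randomizer for $\hom(T,G)$ at node $v$, in the round of $a$.**

1. For each child $c$ of $a$, draw an integer $\xi_c(v)$ with $\Pr[\xi_c(v)=z]\propto e^{-|z|/\sigma_c}$.
2. Write $\mathcal Z_c(v)=\sum_{w\in\mathcal N(v)}\mathcal X_c(w)+\xi_c(v)$, clipped to $[-\bar d^{\,t_c+1},\bar d^{\,t_c+1}]$.
3. Define $\mathcal X_a(v)=\prod_c\mathcal Z_c(v)$.

The mechanism $\mathcal M^*_T$ outputs $\sum_v\mathcal X_\rho(v)-\sum_P\mathcal M_{T/P}(G)$.

**Theorem 5.1.** *$\mathcal M_T^*$ is $\varepsilon$-edge-LDP.*

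**Theorem 5.2.** *If $d(G)\le d$, then with probability at least $1-\beta$,*
$$|\mathcal M_T^*(G)-Q_T(G)|=\tilde O(\sqrt Nd^{k-1}).$$

*Communication and computation analysis.* All terms run in parallel, in at most $k$ rounds and with width $O(\log N)$. A node reads only its neighbors' messages and takes $O(d)$ time. With the channels between neighbors assumed in [13], the total communication is $O(M+N)$ words. The error bound therefore improves on [13] by a factor $d$ at the same cost.

## 6 Lower Bounds

### 6.1 From Pattern Counts to Signed Sums

Take disjoint node sets $V_a$ for $a\in V(H)$. An *array* $A$ assigns a matrix $A_e\in\{-1,0,1\}^{V_a\times V_{a'}}$ to each pattern edge $e=(a,a')$. An entry is held by the nodes that would know the corresponding edge. The nonzero entries form the *support graph* of $A$. Define

$$\Phi(A)=\sum_{\phi\in\prod_aV_a}\ \prod_{e=(a,a')}A_e(\phi(a),\phi(a')).$$

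**Lemma 6.1.** *There is $C=C(H)$ with the following property. A $(d,\alpha)$-accurate protocol for $Q_H$ yields a protocol that estimates $\Phi(A)$ within $C\alpha$, with probability at least $0.99$, whenever the support has degree at most $d$. Width $b$ becomes width at most $Cb$. If the original is $\varepsilon$-edge-LDP, changing one entry of $A$ changes transcript probabilities by a factor of at most $e^{C\varepsilon}$.*

### 6.2 The Cost of Privacy

The undirected case of the next bound is due to Chen and Peng [7]. We give a proof for both settings by the standard argument for private sums [4].

**Theorem 6.2.** *For every $H$ and $d\ge h$, a $(d,\alpha)$-accurate $\varepsilon$-edge-LDP protocol has $\alpha=\Omega(\sqrt Nd^{k-1})$.*

### 6.3 The Cost of a Cycle

A cycle lets two groups of nodes encode many inner products at once, because the rest of the cycle pairs each vector of one group with a vector of the other. Short messages cannot convey the sum accurately. The next two theorems hold even without privacy.

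**Theorem 6.3.** *Let a directed pattern $H$ contain a cycle of length $g\ge2$. There is $c>0$ such that every $(d,\alpha)$-accurate protocol of width $1\le b\le cd$ has*
$$\alpha=\Omega\big(\sqrt N\,d^k/b^{\,g-3/2}\big).$$

**Theorem 6.4.** *Let an undirected pattern $H$ contain a cycle of length $g$. There is $c>0$ such that every $(d,\alpha)$-accurate protocol of width $1\le b\le c\sqrt{d/\log N}$ has*
$$\alpha=\Omega\Big(\frac{\sqrt N\,d^{k-1/2}}{b^{\,g-5/2}\sqrt{\log N}}\Big)\ \text{ if }g\ge4,\qquad \alpha=\Omega\Big(\frac{\sqrt N\,d^{k-3/4}}{b^{5/4}\sqrt{\log N}}\Big)\ \text{ if }g=3.$$

### 6.4 Patterns without a Root

An unrooted pattern has two parts that cannot be reached from outside. Counting it requires estimating how often these parts point to the same place.

**Theorem 6.5.** *If $H$ is not rooted and $d\ge h\log_2N$, every $(d,\alpha)$-accurate $\varepsilon$-edge-LDP protocol has $\alpha=\Omega(N)$, regardless of its width.*

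At polylogarithmic degree, the constant answer $0$ is therefore optimal up to logarithmic factors. Combining our bounds gives the classification.

**Theorem 6.6.** *The bounds in Table 1 hold for every width between a sufficiently large multiple of $\log N$ and any fixed power of $\log N$. In particular, let $H$ be rooted and let $d\ge N^{\Omega(1)}$. Then error $\tilde O(\sqrt Nd^{k-1})$ is attainable at width $O(\log N)$ if $H$ is acyclic, and requires width $d^{\Omega(1)}$ otherwise.*

## 7 Extension to Join Queries

Consider the size of a fixed connected join with $h\ge2$ variables. Its atoms use distinct relations, no atom repeats a variable, and all values are users in $[N]$. Each atom has a nonempty set of *owner* variables, and a tuple is known to the users in those positions. Privacy protects the insertion or deletion of one tuple. Accuracy is required when each user occurs in at most $d$ tuples.

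The *ownership graph* has an edge from each owner variable of an atom to every other variable of that atom.

**Theorem 7.1.** *If the ownership graph is rooted, there is an $\varepsilon$-private protocol of width $h$ with error $\sqrt N\,\mathrm{poly}(d)$. Otherwise every $\varepsilon$-private protocol has error $\Omega(N)$ once $d$ exceeds a sufficiently large multiple of $\log N$.*

## 8 Future Work

The main remaining question is the exact exponent of $d$ for each undirected cyclic pattern at small width. For unrooted patterns, the dependence on larger degrees is also open. Finally, width charges a node for every distinct message it sends. A protocol that sends a different word along each edge has large width but only $O(M+N)$ total communication, and we do not know whether such protocols can count cyclic patterns optimally.

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
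2. K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. *COLT*, 2020.
3. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
4. A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. *CRYPTO*, 2008.
5. L. Betzer, V. Suppakitpaisarn, Q. Hillebrand. Publishing number of walks and Katz centrality under local differential privacy. *UAI*, 2024.
6. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
7. X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.
8. R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
9. A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
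10. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
11. T. Eden, Q. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. *ICALP*, 2023.
12. F. Hellweg, C. Sohler. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. *ESA*, 2012.
13. Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. *SIGMOD*, 2026. arXiv:2603.19671.
14. J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. *USENIX Security*, 2021.
15. D. Kane, K. Mehlhorn, T. Sauerwald, H. Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.
16. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
17. R. Pagh, C. Tsourakakis. Colorful triangle counting and a MapReduce implementation. *Inf. Process. Lett.*, 2012.
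18. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
19. S. Raskhodnikova, A. Smith, C. Wagaman, A. Zavyalov. Subgraph counting with local node differential privacy. arXiv:2610.22278, 2026.
20. B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
21. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
22. V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, Q. Hillebrand. Counting graphlets of size $k$ under local differential privacy. arXiv:2505.12954, 2025.
23. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

## A Appendix: Proofs

### A.1 Upper Bounds

**Proof of Theorem 4.1.** On every input and every board, $|\mathcal Y_v|\le B_{r_v}/\kappa$. Each value of the written bit therefore has probability between $(1-1/\kappa)/2$ and $(1+1/\kappa)/2$. The ratio of these numbers is $e^{\varepsilon/2}$. Replacing one list changes one factor of (1), and an edge lies in at most two lists. ∎

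**Proof of Theorem 4.2.** Call a homomorphism $\phi$ *sampled* if its image is monochromatic and $r_{\phi(a)}=a$ for all $a$. A sampled homomorphism is injective. Let $S$ count the sampled homomorphisms of $H$. Then $\mathbb E S=Q_H(G)/(h^hd^k)$.

*Sampling error.* Embeddings with disjoint images are sampled independently. Suppose that two images overlap and cover $f$ nodes in total. Both embeddings are then sampled with probability at most $d^{-(f-1)}$. There are $O(Nd^{f-1})$ such pairs, since their union is an embedded copy of one of $O(1)$ connected graphs on $f$ vertices. Summing over $f<2h$ gives $\operatorname{Var}S=O(N)$.

*Degrees.* Let $G'$ consist of the monochromatic edges. A given in-degree or out-degree of $G'$ exceeds $L$ with probability at most $\binom dL d^{-L}\le1/L!\le2N^{-3}$. Hence $d(G')\le L$ except with probability $4N^{-2}$. Fix colors and marks for which this holds, and let $\hat S=\sum_{r_v=\rho}\mathcal X_v$.

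*Conditional mean.* First fix the signs as well. The value $\mathcal X_v$ uses private coins only at nodes whose marks lie in the subtree of $r_v$. Factors of $\mathcal Y_v$ that belong to different children are therefore independent. Since $\mathbb E[\mathcal X_v\mid\mathcal Y_v]=\mathcal Y_v$, induction on $T$ shows that the mean of $\hat S$ is

$$\sum_{\phi}\ \prod_{e=(a,a')\notin T}\Big(s_e(\phi(a'))\sum_{w\in\mathcal N_{a'}(\phi(a))}s_e(w)\Big),$$

where $\phi$ ranges over sampled homomorphisms of $T$. Signs are independent across edges $e$. Averaging the factor of $e$ gives the indicator of $\phi(a')\in\mathcal N(\phi(a))$. Thus, given the colors and marks, $\hat S$ has mean $S$.

*Conditional variance.* The value $\mathcal X_v$ depends only on signs and private coins within distance $h$ of $v$ in $G'$, ignoring directions. It is therefore independent of $\mathcal X_w$ for all but at most $(2L+1)^{2h}$ nodes $w$. As $B_\rho=\kappa^hL^{|E(H)|}$, the conditional variance of $\hat S$ is at most $N(2L+1)^{2h}B_\rho^2=\tilde O(N)$.

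Apply Chebyshev's inequality to $S-\mathbb ES$ and to $\hat S-S$, and multiply by $h^hd^k$. ∎

**Proof of Theorem 5.1.** Clipping ensures $|\mathcal X_c(w)|\le\bar d^{\,t_c}$ on every board. Given the earlier messages, one edge changes each of the $k$ sums computed at an endpoint by at most $\bar d^{\,t_c}$. Each such release costs $\varepsilon_0/(2k)$, and at most two nodes are affected. So Algorithm 2 is $\varepsilon_0$-edge-LDP. Theorem 4.1 and composition complete the proof. ∎

**Proof of Theorem 5.2.** The noise $\xi_c(v)$ has mean zero and variance at most $2\sigma_c^2$. It exceeds $\gamma\bar d^{\,t_c}$ in absolute value with probability at most $2N^{-3}$. If no noise does so, clipping is inactive. It therefore suffices to analyze the unclipped value $W$ of $\sum_v\mathcal X_\rho(v)$.

Let $F$ range over sets of non-root vertices in which no vertex is a descendant of another. Let $T_F$ be $T$ with the subtrees at $F$ deleted. For $\mathbf v\in[N]^F$, let $U_F(\mathbf v)$ count the homomorphisms of $T_F$ that send the parent of each $c\in F$ to $v_c$. Expanding the recursion gives

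$$W=\sum_F\sum_{\mathbf v}U_F(\mathbf v)\prod_{c\in F}\xi_c(v_c).$$

The term $F=\emptyset$ is $\hom(T,G)$. The other monomials have mean zero and are pairwise orthogonal.

The tree $T_F$ has $t=k-\sum_{c\in F}(t_c+1)$ edges. For $F\ne\emptyset$, we have $\max U_F\le d^t$ and $\sum U_F\le Nd^t$. The contribution of $F$ to the variance is thus at most

$$Nd^{2t}\prod_{c\in F}2\sigma_c^2=O\big(N\bar d^{\,2(k-|F|)}\big).$$

Hence $\operatorname{Var}W=\tilde O(Nd^{2k-2})$. Apply Chebyshev's inequality to $W$, Theorem 4.2 to the $O(1)$ quotients in (2), and a union bound. ∎

### A.2 The Reduction and the Cost of Privacy

**Proof of Lemma 6.1.** For $\tau\in\{\pm1\}^{E(H)}$, let $G_\tau$ contain, for each $e$, the edges whose entry in $A_e$ equals $\tau_e$. Every node can compute its list in $G_\tau$. We claim that

$$\sum_\tau\Big(\prod_e\tau_e\Big)Q_H(G_\tau)=|\mathrm{Aut}(H)|\,\Phi(A).$$

Consider an embedding $\psi$ of $H$ in the support. If it uses no entry of some $A_e$, flipping $\tau_e$ cancels its contributions. Otherwise its $h$ nodes meet every $V_a$, so it has exactly one node in each. The map that sends each vertex to the class of its image is then an automorphism of $H$.

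The surviving embeddings are therefore exactly the maps $\phi\circ\omega$, where $\omega\in\mathrm{Aut}(H)$ and $\phi$ gives a nonzero term of $\Phi(A)$. Each occurs for exactly one $\tau$ and contributes that term. This proves the claim.

Estimate each $Q_H(G_\tau)$ by the median of a sufficiently large constant number of runs. One entry of $A$ affects at most one edge of each $G_\tau$, so the width and privacy claims follow by adding over the runs. ∎

**Block arrays.** The next three proofs share a layout. Let $m$ be the largest power of two not exceeding $d/h$, and let $K=\lfloor N/(hm)\rfloor$. Then $m=\Theta(d)$ and $Km=\Theta(N)$. Form $K$ blocks, each with $m$ nodes in every class $V_a$, and leave the other nodes isolated. Entries between different blocks are $0$. Entries within a block are $1$ unless specified otherwise. The support has degree at most $d$, and $\Phi$ is a sum over blocks because $H$ is connected.

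**Proof of Theorem 6.2.** Let $n=Km$. Make one matrix $A_e$ diagonal, with independent uniform signs $x_1,\dots,x_n$. Then $\Phi=m^{k-1}\sum_i x_i$.

Each node holds at most one sign, so by (1) the signs remain independent given the transcript. By privacy, each takes both values with conditional probability at least $1/(1+e^{C\varepsilon})$. Lemma 3.2 gives $c>0$ such that their sum puts conditional mass at most $1/2$ on every interval of length $c\sqrt n$. Lemma 6.1 then forces $2C\alpha\ge c\,m^{k-1}\sqrt n$. ∎

### A.3 The Cost of a Cycle

Write the cycle as $a_1,\dots,a_g$, with distinct edges $e_i$ joining $a_i$ and $a_{i+1}$, where $a_{g+1}=a_1$. To *split* a class means to divide its $m$ nodes in each block into $q$ equal *types*, for a power of two $q\le m$.

**Proof of Theorem 6.3.** Number the cycle so that $e_1$ is directed from $a_1$ to $a_2$. Choose $q=\Theta(b)$ so that $n=Kmq$ satisfies $c_0n>CbN$. The assumption on $b$ ensures $q\le m$. Split every cycle class except $V_{a_2}$.

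Index $x,y\in\{\pm1\}^n$ by pairs $(w,j)\in V_{a_2}\times[q]$. Within each block, define the array as follows.

- On $e_1$, the entry between a node of type $j$ and $w$ is $x_{w,j}$.
- On $e_2$, the entry between $w$ and a node of type $j$ is $y_{w,j}$.
- On the other cycle edges, an entry is $1$ if the types agree and $0$ otherwise.

In a nonzero term of $\Phi$, the nodes in all $g-1$ split classes have the same type. Hence

$$\Phi=m^{h-g}(m/q)^{g-1}\langle x,y\rangle=m^kq^{1-g}\langle x,y\rangle.$$

Only $V_{a_1}$ holds entries that depend on $x$. It holds none that depend on $y$: for $g\ge3$ the edge $e_2$ misses $a_1$, and for $g=2$ it is directed from $a_2$ to $a_1$. So Alice can simulate $V_{a_1}$ and Bob all other nodes, exchanging at most $CbN<c_0n$ bits. Lemma 3.1 gives $C\alpha>m^kq^{1-g}\sqrt n$, which is the claimed bound. ∎

**Proof of Theorem 6.4 for $g\ge4$.** We separate the two inputs by a public matrix. Choose $q$ and $n$ as above, and split every cycle class except $V_{a_2}$ and $V_{a_3}$. View $x$ and $y$ as collections of vectors $x^{\ell,j},y^{\ell,j}\in\{\pm1\}^m$, one for each block $\ell$ and type $j$. Let $P$ be the symmetric $m\times m$ Sylvester–Hadamard matrix, so that $P^2=mI$.

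The players multiply both inputs coordinatewise by the same public random signs. This preserves $\langle x,y\rangle$ and makes $y$ uniform. By Hoeffding's inequality, all entries of all vectors $Py^{\ell,j}$ have absolute value at most $R=\sqrt{8m\ln N}$, except with probability $2N^{-2}$. In the exceptional case Bob uses zero entries. Put $\lambda=\lfloor m/(qR)\rfloor$, which is at least $1$ by the assumption on $b$. In block $\ell$, define the array as follows.

- On $e_1$, the entry between a node of type $j$ and $w\in V_{a_2}$ is $x^{\ell,j}_w$.
- The matrix on $e_2$ is $P$.
- On $e_3$, the $m/q$ entries between $w\in V_{a_3}$ and the nodes of type $j$ sum to $\lambda(Py^{\ell,j})_w$.
- On the other cycle edges, an entry is $1$ if the types agree and $0$ otherwise.

Then

$$\Phi=m^{h-g}(m/q)^{g-3}\lambda\sum_{\ell,j}(x^{\ell,j})^{\top}P^2y^{\ell,j}=m^{k-1}q^{3-g}\lambda\langle x,y\rangle.$$

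Since $a_1,\dots,a_4$ are distinct, Alice can simulate $V_{a_1}\cup V_{a_2}$ and Bob all other nodes. Lemma 3.1 gives $C\alpha>m^{k-1}q^{3-g}\lambda\sqrt n$. Substituting $\lambda=\Theta(\sqrt m/(q\sqrt{\log N}))$ completes this case. ∎

For triangles, let $X,Y,Z$ be independent $q\times q$ matrices with independent entries. The entries of $Y$ and $Z$ are uniform signs, and each entry of $X$ is a sum of $q$ independent uniform signs. Put $\Delta=\operatorname{tr}(XYZ)$.

**Lemma A.1.** *There is $c_1>0$ such that, for every sufficiently large power of two $q$ and all $[0,1]$-valued functions $f_1,f_2,f_3$,*
$$\big|\mathbb E\big[f_1(X,Z)f_2(X,Y)f_3(Y,Z)e^{\mathrm i\Delta/(4q)}\big]\big|\le e^{-c_1q^2}.$$

*Proof.* Let $\eta$ be the left side. Apply Cauchy–Schwarz over $(X,Z)$, which removes $f_1$ and introduces an independent copy $Y'$. Apply it again over $(X,Y,Y')$, which removes $f_2$ and introduces an independent copy $Z'$. The remaining factors $f_3$ do not depend on $X$. With $U=(Y-Y')/2$ and $W=(Z-Z')/2$, we get

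$$\eta^4\le\mathbb E_{U,W}\big|\mathbb E_Xe^{\mathrm i\operatorname{tr}(XUW)/q}\big|=\mathbb E\prod_{i,j}\cos^q\!\big((UW)_{ij}/q\big)\le\mathbb E\,e^{-\|UW\|_F^2/(2q)}.$$

Here we used $|(UW)_{ij}|\le q$ and $0<\cos t\le e^{-t^2/2}$ for $|t|\le1$. It remains to show that $\|UW\|_F^2=\Omega(q^3)$ except with probability $e^{-\Omega(q^2)}$.

Expose the first $q/2$ rows of $U$ in order. Call a row *good* if its squared distance from the span of the earlier rows is at least $q/8$. By Lemma 3.3, each row fails to be good with conditional probability $e^{-\Omega(q)}$. A union bound over sets of rows gives at least $t=q/4$ good rows, except with probability $e^{-\Omega(q^2)}$.

Let $U_0$ consist of $t$ good rows, and let $\mu_1,\dots,\mu_t$ be the eigenvalues of $U_0U_0^\top/q$. The Gram determinant is the product of the successive squared distances, so $\prod_i\mu_i\ge8^{-t}$. Also $\sum_i\mu_i\le t$. If more than half of the $\mu_i$ were below $1/500$, bounding each of the others by $e^{\mu_i}$ would give $\prod_i\mu_i\le500^{-t/2}e^t<8^{-t}$, a contradiction. Hence there is an orthogonal projection $P$ of rank at least $q/8$ such that $\|Uw\|^2\ge(q/500)\|Pw\|^2$ for all $w$.

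The columns of $W$ are independent of each other and of $U$. By Lemma 3.3 and another union bound, at least half of them satisfy $\|Pw\|^2\ge q/32$, except with probability $e^{-\Omega(q^2)}$. In that case $\|UW\|_F^2\ge q^3/32000$. ∎

**Proof of Theorem 6.4 for $g=3$.** Let $B=CbN$, so that $B/K=\Theta(bm)$. Choose $q=\Theta(\sqrt{bm})$ large enough for Lemma A.1 and for

$$e^{-c_1q^2}\le\tfrac12\,2^{-4B/K}.\tag{3}$$

Put $R=\sqrt{8q\ln N}$ and $\lambda=\lfloor(m/q)^2/R\rfloor$. The assumption on $b$ gives $q\le m$ and $\lambda\ge1$.

*The instance.* Split all three triangle classes, and draw an independent triple $(X,Y,Z)$ for each block. On $e_2$ and $e_3$, entries are constant on each pair of types, with values given by $Y$ and $Z$ respectively. On $e_1$, fill the $(m/q)^2$ entries between types $i$ and $j$ by a fixed rule so that they sum to $\lambda X_{ij}$. Use zeros if $|X_{ij}|>R$. By Hoeffding's inequality, this exception occurs somewhere with probability at most $2N^{-2}$. Otherwise

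$$\Phi=\frac{m^{k-1}\lambda}{q}\sum_{\ell=1}^K\Delta_\ell.$$

By averaging, we can fix all coins so that the protocol estimates $\sum_\ell\Delta_\ell$ within $\alpha'=C\alpha q/(m^{k-1}\lambda)$ with probability at least $0.98$ over the inputs.

*Conditioning on the transcript.* A node's entries depend on at most two matrices, both from its own block. The inputs that produce a given transcript therefore form a product $\prod_\ell S_\ell$. The indicator of each $S_\ell$ has the form $f_1(X,Z)f_2(X,Y)f_3(Y,Z)$. In particular, the blocks are independent given the transcript.

There are at most $2^B$ transcripts. Except with probability $2^{-B}$, the realized one has probability at least $2^{-2B}$. For such a transcript, at least $K/2$ blocks satisfy $\Pr[S_\ell]\ge2^{-4B/K}$. For these blocks, Lemma A.1 and (3) give

$$\big|\mathbb E[e^{\mathrm i\Delta_\ell/(4q)}\mid S_\ell]\big|\le1/2.$$

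*Anti-concentration.* Each such $\Delta_\ell$ puts conditional mass at most $0.8$ on every interval of length $q$. Otherwise the displayed modulus would be at least $0.8\cos(1/8)-0.2>1/2$.

For a small constant $c'>0$, the sum then puts conditional mass at most $0.8$ on every interval of length $c'q\sqrt K$. If $c'\sqrt K\le1$, this follows by conditioning on all blocks except one such block. If $c'\sqrt K>1$, it follows from Lemma 3.2. Since $0.8+2^{-B}<0.98$, we conclude that $2\alpha'>c'q\sqrt K$. Thus

$$\alpha=\Omega\big(m^{k-1}\lambda\sqrt K\big)=\Omega\Big(\frac{\sqrt N\,m^{k+1/2}}{q^{5/2}\sqrt{\log N}}\Big),$$

and substituting $q=\Theta(\sqrt{bm})$ gives the result. ∎

### A.4 Patterns without a Root

**Proof of Theorem 6.5.** Since $H$ is not rooted, it has two strongly connected components $S_1,S_2$ that no edge enters from outside. Let $R$ be the set of remaining vertices.

*The instance.* Let $n$ be the largest even integer not exceeding $N/h$, and index each $V_a$ by $[n]$. The array depends on *pointers* $p_1,\dots,p_{2n}\in[n]$.

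- Edges inside $S_1$, inside $S_2$, or inside $R$ carry the identity matrix.
- Edges from $S_1$ to $R$ carry $A_e(i,w)=\mathbf 1\{w=p_i\}$.
- Edges from $S_2$ to $R$ carry $A_e(j,w)=\mathbf 1\{w=p_{n+j}\}$.

A nonzero term of $\Phi$ uses one index $i$ throughout $S_1$ and one index $j$ throughout $S_2$. After we replace these by $p_i$ and $p_{n+j}$, every edge forces equal indices at its ends. Since $H$ is connected,

$$\Phi=|\{(i,j)\in[n]^2:p_i=p_{n+j}\}|.$$

Each node's entries depend on at most one pointer, so (1) gives $\Pr[\pi\mid p]=\prod_if_i(\pi,p_i)$ for suitable functions $f_i$. Changing a pointer changes at most $2|E(H)|$ entries. It therefore changes this probability by a factor of at most $\Gamma=e^{2|E(H)|C\varepsilon}$. Set $\theta=1/(10\Gamma)$.

Draw $u\in\{\pm1\}^n$ uniformly subject to $u_{2j-1}=-u_{2j}$ for all $j$. For $\sigma\in\{\pm1\}$, draw the pointers independently with $\Pr[p_i=w]=(1+\theta_iu_w)/n$. Here $\theta_i=\theta$ for $i\le n$ and $\theta_i=\sigma\theta$ for $i>n$. Let $P_{u,\sigma}$ be the resulting law of the transcript, and let $P_0$ be its law under independent uniform pointers.

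*The transcript hides $\sigma$.* For a transcript of positive probability, let $g_i$ be $f_i(\pi,\cdot)$ divided by its average over $[n]$. Then $0\le g_i\le\Gamma$, and

$$\frac{P_{u,\sigma}(\pi)}{P_0(\pi)}=\prod_{i=1}^{2n}(1+\theta_i\delta_i),\qquad\text{where }\ \delta_i=\frac1n\sum_wg_i(w)u_w.$$

For fixed $u$, the quantity $\delta_i$ is the conditional mean of $u_{p_i}$ given $\pi$ under uniform pointers. Thus $|\delta_i|\le1$ and $\mathbb E_{\pi\sim P_0}\delta_i=0$. For fixed $\pi$,

$$\mathbb E_u\delta_i^2=n^{-2}\sum_j\big(g_i(2j-1)-g_i(2j)\big)^2\le\Gamma^2/n.$$

The law $P_0$ does not depend on $u$, so the two expectations can be exchanged. Using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, we obtain

$$\mathbb E_u\,\mathrm{KL}(P_0\,\|\,P_{u,\sigma})\le2\theta^2\Gamma^2.$$

By the inequalities of Pinsker and Jensen, each mixture $\mathbb E_uP_{u,\sigma}$ is within total variation distance $\theta\Gamma=1/10$ of $P_0$. No test can therefore identify a uniform $\sigma$ with probability above $0.6$.

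*The count reveals $\sigma$.* Given $u$ and $\sigma$, we have $\mathbb E\Phi=n(1+\sigma\theta^2)$. Every pointer value has probability at most $2/n$, and collision indicators with disjoint indices are independent. Hence

$$\operatorname{Var}\Phi\le n^2(2/n)+2n^3(2/n)^2=10n.$$

Some value is taken by at least $t=\lceil\log_2N\rceil$ pointers with probability at most $n4^t/t!=o(1)$. So the support has degree at most $h\log_2N\le d$ with probability $1-o(1)$.

If $C\alpha\le\theta^2n/2$, comparing the estimate with $n$ would identify $\sigma$ with probability at least $0.99-o(1)$. This contradiction proves $\alpha=\Omega(N)$. ∎

**Proof of Theorem 6.6.** Theorems 4.1, 4.2, 5.1, and 5.2 give the upper bounds, and Theorems 6.2–6.5 give the lower bounds. If a polylogarithmic $b$ violates the width condition of Theorem 6.3 or 6.4, then $d$ is itself polylogarithmic, and Theorem 6.2 gives the table entry up to logarithmic factors.

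For the last statement, let $H$ be cyclic and suppose that the error is $\tilde O(\sqrt Nd^{k-1})$. Either the width condition fails, or Theorem 6.3 or 6.4 gives $b^{O(1)}=\tilde\Omega(d^{1/4})$. In both cases $b=d^{\Omega(1)}$. ∎

### A.5 Join Queries

**Proof of Theorem 7.1.** *Upper bound.* Form a directed graph on variables and atoms, with edges from each owner variable to its atom and from each atom to its variables. By rootedness, it has a spanning tree directed away from some variable $\rho$. Call an incidence $(e,a)$ between an atom and one of its variables *extra* if the tree uses it in neither direction. For each extra incidence, give every user $v$ an independent public sign $s_{e,a}(v)$.

Process the variables from the bottom up. For variable $a$, user $v$ computes

$$\mathcal Y_a(v)=\prod_{e:\,(e,a)\text{ extra}}s_{e,a}(v)\prod_{e\text{ child of }a}\Bigg(\sum_{\substack{t\in R_e\\ t_a=v}}\ \prod_{a'\text{ child of }e}\mathcal X_{a'}(t_{a'})\prod_{a':\,(e,a')\text{ extra}}s_{e,a'}(t_{a'})\Bigg),$$

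where $R_e$ is the relation of atom $e$. It uses $0$ instead if it holds more than $d$ tuples. It then releases $\mathcal X_a(v)\in\{\pm B_a\}$ as in step 2 of Algorithm 1, with fresh coins and with

$$B_a=\kappa'\prod_{e\text{ child of }a}\Big(d\prod_{a'\text{ child of }e}B_{a'}\Big),\qquad\kappa'=\frac{e^{\varepsilon/h^2}+1}{e^{\varepsilon/h^2}-1}.$$

A tuple is held by at most $h$ users, each of whom writes $h$ bits costing $\varepsilon/h^2$ apiece. So the protocol is $\varepsilon$-private.

The output is $\sum_v\mathcal X_\rho(v)$. Disjoint subtrees use disjoint private coins. Averaging over these coins therefore gives a signed sum over choices of one tuple per atom that agree along the tree. Averaging over the signs retains exactly the choices that also agree at the extra incidences. Thus the mean is the join size.

Call two users adjacent if they share a tuple. This graph has degree at most $hd$, and $\mathcal X_\rho(v)$ depends only on signs and coins within distance $h$ of $v$. The variance is therefore at most $N(hd+1)^{2h}B_\rho^2=N\,\mathrm{poly}(d)$, and Chebyshev's inequality gives the error bound.

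*Lower bound.* Define $S_1,S_2,R$ in the ownership graph, and take the classes and pointers from the proof of Theorem 6.5. An atom that meets $S_1$ has all its owners in $S_1$, and the same holds for $S_2$. In particular, no atom meets both. For each $i\in[n]$, give every atom one tuple:

- An atom meeting $S_1$ uses index $i$ on $S_1$ and $p_i$ on $R$.
- An atom meeting $S_2$ uses index $i$ on $S_2$ and $p_{n+i}$ on $R$.
- Any other atom uses index $i$ throughout.

As before, the join size is the number of pairs with $p_i=p_{n+j}$. Each user's data depend on at most one pointer, and changing a pointer changes $O(1)$ tuples. With probability $1-o(1)$, every user occurs in $O(\log N)$ tuples. The rest of the proof of Theorem 6.5 applies with a different constant $\Gamma$, since the success probability $2/3-o(1)$ still exceeds $0.6$. ∎
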